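\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ar}{\leftarrow}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calh}{\mathcal{H}}

\title{A Short Proof of the Kernel Normal Form Theorem\\ for Answer Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the representation theorem of Costantini and
Provetti: every anti-chain over a finite set of atoms is, modulo projection,
the collection of answer sets of a \emph{kernel} program. We add one atom to
the language and take all the rules with a nonempty negative body that hold in
every member of the anti-chain. A single observation shows both that this is a
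kernel program and that its answer sets are exactly the given sets. The only
exception is the anti-chain $\{\emptyset\}$, which reduces to the general case
by projection.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Under the answer set semantics \cite{GL88}, a normal logic program describes a
collection of sets of atoms. This collection is an \emph{anti-chain}, i.e., no
member is a proper subset of another. Costantini and Provetti \cite{CP05}
introduced the restricted class of \emph{kernel} programs, in which bodies are
negative, each atom occurs in some body, and the Well-founded semantics
\cite{VRS91} decides nothing. Their main result \cite[Theorem~1]{CP05} is that
these programs still describe every anti-chain over a finite set of atoms,
modulo projection.

Their proof is a guess-and-check encoding in three layers, which adds $n+2$
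atoms to the $n$ given ones. Even cycles guess a set, the rules for a marker
atom recognize the members of the anti-chain, and an odd cycle rejects the
other guesses. They also mention an argument communicated to them by Marek and
Remmel, which goes through an encoding of Turing machines.

Direct representations of anti-chains are known when the kernel conditions are
not required. One is given by Cholewi\'nski and Truszczy\'nski
\cite[Theorem~2.4]{CT99}. The one closest to the present work derives each
atom of a member $A$ from the absence of all atoms outside $A$. It is stated
for nonempty anti-chains, in the language of abstract dialectical frameworks,
by Strass \cite[Definition~2 and Theorem~8]{Str14}, who credits it to Eiter et
al.\ \cite{EFPTW13}. Its rules reappear in step (ii) of our proof. Neither
construction yields kernel programs in general (Example~\ref{ex:known}).

In this article we avoid designing an encoding: the program consists of
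\emph{all} rules of the permitted shape that hold in the given sets. Collecting
all valid formulas of a given shape is a standard device, used for instance for
Horn upper bounds \cite{SK96}. So is excluding an unwanted interpretation by a
rule tailored to it; see, e.g., \cite{CF07}. Our point is that, with one spare
atom, these devices deliver the kernel conditions and the right answer sets at
once. The article provides:

\begin{enumerate}
\item a proof of the representation theorem from the definitions alone, which
needs one new atom and no projection unless the anti-chain is $\{\emptyset\}$;
\item as a by-product, a characterization of the collections of answer sets of
kernel programs with a given finite nonempty set of atoms;
\item a variant showing that a polynomial number of the rules suffices.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The kernel form}

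Programs are finite, propositional and normal, and each is interpreted over the
atoms that occur in it. The answer sets of a program are the fixpoints of its
Gelfond--Lifschitz operator $\Gamma$. Here $\Gamma(S)$ is the least model of
the program obtained by deleting the rules that contain $\no b$ for some
$b\in S$, and then deleting the remaining negative literals. A larger $S$
deletes more rules, so
\begin{equation}\label{eq:anti}
S\subseteq T \quad\text{implies}\quad \Gamma(T)\subseteq\Gamma(S).
\end{equation}

For $B=\{b_1,\dots,b_k\}$ we write $u\ar\no B$ for the \emph{negative rule}
$u\ar\no b_1,\dots,\no b_k$, where $u\in B$ is allowed. The rule \emph{fires}
in a set $S$ if $B\cap S=\emptyset$. It \emph{holds} in $S$ if it does not fire
in $S$ or $u\in S$. For a program made of negative rules, $\Gamma(S)$ is simply
the set of heads of the rules that fire in $S$.

\begin{definition}[\cite{CP05}]
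A program is a \emph{kernel program} if:
\begin{enumerate}
\item its well-founded model leaves all atoms undefined;
\item all its rules are negative;
\item each of its atoms occurs in the body of a rule.
\end{enumerate}
\end{definition}

The first condition can be ensured syntactically.

\begin{fact}\label{fact:kernel}
Suppose that all rules of a program are negative and have nonempty bodies, and
that each of its atoms occurs both in a head and in a body. Then it is a kernel
program.
\end{fact}

\begin{proof}
The well-founded model \cite{VRS91} is computed by iteration from the empty
partial interpretation. Each step makes true the heads of rules with true
bodies, and makes false the atoms of unfounded sets. A set $X$ is unfounded if
each rule with head in $X$ has a false body literal or a positive body atom in
$X$. Initially no literal is true or false. No atom becomes true, as no body is
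empty. No atom becomes false, as each one heads a negative rule. So the
iteration stops at once.
\end{proof}

\begin{example}\label{ex:known}
For the anti-chain $\{\{a,b\},\{a,c\}\}$ over $\{a,b,c\}$, the constructions
in \cite{CT99} and \cite{Str14} both give
\[
a\ar\no c. \qquad b\ar\no c. \qquad a\ar\no b. \qquad c\ar\no b.
\]
This violates condition~3, since $a$ occurs in no body. For $\{\{a\}\}$ over
$\{a\}$ they both give the fact $a$, which violates condition~1.

In the latter case, let us add an atom $z$ and list the negative rules with a
nonempty body that hold in $\{a\}$. Only $z\ar\no z$ is left out:
\[
\begin{array}{lll}
a\ar\no a. \quad & a\ar\no a,\no z. \quad & a\ar\no z.\\
z\ar\no a. & z\ar\no a,\no z. &
\end{array}
\]
This is a kernel program by Fact~\ref{fact:kernel}. We have
$\Gamma(\emptyset)=\Gamma(\{z\})=\{a,z\}$, $\Gamma(\{a\})=\{a\}$ and
$\Gamma(\{a,z\})=\emptyset$, so its only answer set is $\{a\}$.
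\end{example}

The next section shows that this recipe works in general.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The short proof of normality}

Anti-chains are relevant because of the following well-known consequence
of~\eqref{eq:anti}.

\begin{fact}\label{fact:antichain}
If $S\subseteq T$ are answer sets of the same program, then $S=T$.
\end{fact}

\noindent
Indeed, $T=\Gamma(T)\subseteq\Gamma(S)=S$. The first assertion below is the
representation theorem of \cite{CP05}, and the second sharpens it.

\begin{theorem}\label{thm:main}
Let $\calh$ be a finite set of atoms and $\cala$ an anti-chain of subsets of
$\calh$. There is a kernel program whose answer sets are mapped bijectively
onto $\cala$ by the projection $S\mapsto S\cap\calh$. If
$\cala\neq\{\emptyset\}$, it can be chosen with just one atom outside $\calh$,
and with the members of $\cala$ themselves as its answer sets.
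\end{theorem}

\begin{proof}
Assume first that $\cala\ne\{\emptyset\}$. Since $\cala$ is an anti-chain, none
of its members is empty. Let $U=\calh\cup\{z\}$, where $z$ is a new atom, and
define
\[
\pi_\cala=\{\,u\ar\no B \;:\; u\in U,\ \emptyset\neq B\subseteq U,\
\text{the rule holds in every } A\in\cala\,\}.
\]
For $S\subsetneq U$ and $u\in U$, the rule $u\ar\no(U\setminus S)$ fires in a
set $A\subseteq U$ exactly when $A\subseteq S$. Hence
\begin{equation}\tag{$*$}\label{eq:key}
\begin{gathered}
u\ar\no(U\setminus S)\ \text{ is in }\pi_\cala\ \text{ if and only if}\\
u\text{ belongs to every member of $\cala$ included in $S$.}
\end{gathered}
\end{equation}
We apply this observation three times.

\begin{itemize}
\item[(i)] \emph{$\pi_\cala$ is a kernel program.}
No member of $\cala$ is included in $\emptyset$, so \eqref{eq:key} puts
$u\ar\no U$ in $\pi_\cala$ for every $u\in U$. Thus each atom occurs in a head
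and in a body, and Fact~\ref{fact:kernel} applies.

\item[(ii)] \emph{Every $A\in\cala$ is an answer set.}
All rules of $\pi_\cala$ hold in $A$, so $\Gamma(A)\subseteq A$. We have
$A\subsetneq U$, and the only member included in $A$ is $A$ itself. So
\eqref{eq:key} puts $a\ar\no(U\setminus A)$ in $\pi_\cala$ for every $a\in A$,
and $A\subseteq\Gamma(A)$.

\item[(iii)] \emph{Every answer set $S$ is in $\cala$.}
No rule fires in $U$, so $S\subsetneq U$. If $S$ included no member of $\cala$,
then \eqref{eq:key} would give $\Gamma(S)=U\neq S$. So $S$ includes some
$A\in\cala$, and $S=A$ by (ii) and Fact~\ref{fact:antichain}.
\end{itemize}

If $\cala=\{\emptyset\}$, take a new atom $t$ and apply the above to
$\{\{t\}\}$ over $\calh\cup\{t\}$. The unique answer set $\{t\}$ projects to
$\emptyset$.
\end{proof}

\begin{corollary}
Every finite normal program has the same answer sets as some kernel program,
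modulo projection onto its atoms. No projection is needed unless $\emptyset$ is
an answer set.
\end{corollary}

\begin{proof}
Its answer sets form an anti-chain by Fact~\ref{fact:antichain}, so
Theorem~\ref{thm:main} applies.
\end{proof}

If the empty program is admitted, even this exception disappears: it satisfies
the kernel conditions vacuously, and its only answer set is $\emptyset$. For
nonempty programs the same proof gives a complete description.

\begin{corollary}
Let $U$ be a finite nonempty set of atoms. A collection $\cala$ of subsets of
$U$ is the collection of answer sets of a kernel program whose set of atoms is
$U$ if and only if $\cala$ is an anti-chain containing neither $\emptyset$ nor
$U$.
\end{corollary}

\begin{proof}
Steps (i)--(iii) use only that $U$ is nonempty and that $\cala$ is an
anti-chain of nonempty proper subsets of $U$. Conversely, consider a kernel
program whose set of atoms is $U$. Its answer sets form an anti-chain by
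Fact~\ref{fact:antichain}. It has at least one rule, and all its rules fire in
$\emptyset$, so $\Gamma(\emptyset)\neq\emptyset$. It has no facts, since they
would be true in the well-founded model, so $\Gamma(U)=\emptyset\neq U$.
\end{proof}

In particular, the new atom in Theorem~\ref{thm:main} cannot be avoided when
$\cala=\{\calh\}$ and $\calh\neq\emptyset$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The compact kernel}

The representation theorem makes no claim about size, and this section is not
needed for it. Still, $\pi_\cala$ may have exponentially many rules in
$n=|\calh|$ even when $\cala$ is small, whereas the program of \cite{CP05} has
$2n+|\cala|+1$ rules. Polynomial size in $n$ and $|\cala|$ is recovered by
keeping only the rules named in steps (i) and (ii).

\begin{theorem}
Let $\cala\neq\{\emptyset\}$ be an anti-chain over a set $\calh$ of $n$ atoms,
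and let $U=\calh\cup\{z\}$ with $z\notin\calh$. The
$n+1+\sum_{A\in\cala}|A|$ rules
\[
u\ar\no U \quad (u\in U), \qquad\qquad
a\ar\no(U\setminus A) \quad (a\in A\in\cala)
\]
form a kernel program whose collection of answer sets is $\cala$.
\end{theorem}

\begin{proof}
Steps (i) and (ii) apply unchanged to this subprogram of $\pi_\cala$. Let $S$
be an answer set. Since $\Gamma(\emptyset)=U$, the set $S=\Gamma(S)$ is
nonempty. Hence some rule fires in $S$, and its body is not $\no U$. Thus
$S\subseteq A$ for some $A\in\cala$, and $S=A$ by Fact~\ref{fact:antichain}.
\end{proof}

The second group of rules is the construction of \cite{EFPTW13,Str14}, carried
out over $U$ in place of $\calh$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

A guess-and-check proof has to describe how a member of $\cala$ extends to the
auxiliary atoms, and then to follow an arbitrary answer set through the three
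layers of the encoding. Both tasks are absent here. The program is given by one
condition, each member of $\cala$ is a model of it by definition, and the rest
is \eqref{eq:key} applied to the empty set, to a member, and to an answer set.

The kernel conditions, whose verification is left to the reader in
\cite{CP05}, come out of the same observation. This includes the empty
anti-chain, which corresponds to inconsistent programs. In that case the
construction printed in \cite{CP05} needs a small repair, because its marker
atom heads no rule and is therefore false in the well-founded model.

Finally, guess-and-check encodings can represent arbitrary collections of
subsets of $\calh$ modulo projection, and not only anti-chains. This also
follows from Theorem~\ref{thm:main}. Adding to each member a new atom of its
own turns any collection into an anti-chain of nonempty sets, which the theorem
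represents exactly, and projection onto $\calh$ returns the original
collection.

\end{document}
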